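# Decentralized Local Updates with Exact Gradient Resets: Tight Round Complexity for Homogeneous Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DSE-MVR method of Luo et al. computes one exact gradient per communication round and takes variance-reduced local steps in between. Its guarantee requires order $L\Delta/\epsilon$ rounds or more. We determine how far this can be improved when all nodes share one objective. In our model, a reset returns the exact value and gradient, and each local step evaluates $b$ fresh samples at two points. The noise has bounded variance, and sample gradients are Lipschitz in $q$-th moment. For constant success probability and unrestricted dimension, we find the optimal number of rounds up to absolute constants, for every graph, noise level, batch size, number $\tau$ of local steps and $q\in[1,\infty]$. For $q\ge2$, a single node is optimal, and the best noise-independent gain is of order $\min\{\tau,\sqrt{b\tau}\}$. For $q=1$, the assumption stated for DSE-MVR, there is no noise-independent gain beyond a constant factor. For $q<2$ the network does help: its largest speedup over one node is of order $(1+\ln\nu)^{1/q-1/2}$, where $\nu-1$ is the maximum degree. For $q=1$ on the complete graph, we also settle the complexity without resets, where the $\sqrt{\ln N}$ speedup from $N$ nodes persists.

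## 1 Introduction

Communication is often the main cost of distributed training, and local updates are the standard way to reduce it. Luo et al. [11] combine local updates with momentum-based variance reduction in their method DSE-MVR. Two features of that work are unusual. First, each node resets its estimator to an exact gradient after every communication. Second, sample gradients are assumed to be Lipschitz only in *first* moment. The resulting bounds have leading terms that are free of the noise level and decrease with the number $N$ of nodes.

However, the step size in [11, Theorem 1] is at most $1/(8L\tau)$. After $R$ rounds the bound is therefore at least $16L\Delta/R$, where $\Delta$ is the initial optimality gap. One node attains this order by running gradient descent on its resets alone. The guarantee thus leaves open what the local steps and the network can contribute.

We study this question in the iid setting of [11], where every node has the objective

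$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\xi f(x;\xi).\tag{1}$$

The answer depends on the moment $q$ in which sample gradients are Lipschitz. Table 1 shows one regime.

**Table 1.** Rounds to reach $\|\nabla F\|^2\le\epsilon$, with $K=L\Delta/\epsilon\ge\tau\ge2$, $b=1$ and variance $\sigma^2=\tau\epsilon$. The guarantee of [11] requires at least $16K$ rounds.

| Setting | One node | Complete graph, $2\le N\le e^\tau$ |
|---|---|---|
| $q=1$, with or without resets | $\Theta(K)$ | $\Theta(K/\sqrt{\ln N})$ |
| $1<q<2$, with resets | $\Theta(K\tau^{1/q-1})$ | $\Theta(K\tau^{1/q-1}(\ln N)^{1/2-1/q})$ |
| $2\le q\le\infty$, with resets | $\Theta(K/\sqrt\tau)$ | $\Theta(K/\sqrt\tau)$ |

Our contributions are the following.

- We prove a lower bound for all randomized algorithms in this oracle model, with messages of unlimited size (Theorem 1).
- We match it up to an absolute constant (Theorem 2). Neighboring nodes make independent local runs, and the best run is kept. With constant probability, some run is as accurate as one that uses importance sampling, although no node can change its sampling distribution.
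- For $q=1$ on the complete graph, we determine the complexity without resets (Theorem 3). Both minibatch training and single-node training can then be suboptimal by a factor of order $\sqrt{\ln N}$.

## 2 Related Work

Recursive variance reduction for non-convex problems was developed in [6, 7]. Arjevani et al. [2], building on [4], proved its optimality under mean-squared smoothness ($q=2$). Fradin et al. [8] study weaker moments of smoothness on one machine. Peng, Tang and Jia [15] use *dense weak hiding* to obtain finite-sum lower bounds for individually smooth samples. Our hard instance combines dense weak signals with the rare informative samples and smooth gates of [2]. The new step is to balance these two devices against the luckiest walk through the network.

Variance reduction has been combined with local updates in [11, 12, 14, 16]. The upper bound of Patel et al. [14] contains a term $L\Delta/(R\sqrt\tau)$, where their lower bound has $L\Delta/(R\tau)$. Lu and De Sa [10] prove decentralized lower bounds whose network dependence comes from heterogeneous objectives.

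The closest lower bounds are those for intermittent communication without resets. Woodworth et al. [18] show, for convex problems, that the better of minibatch and single-machine training is optimal up to logarithmic factors in $N$. Woodworth [17, Chapter 6] treats non-convex problems, including $q=2$. In these arguments the logarithms come from a union bound over machines. For $q=2$, that technique already yields our rate up to such a factor. Our contribution there is to remove the factor while admitting resets and almost surely smooth samples. For $q<2$, we show that a power of the logarithm belongs to the true complexity, and we identify the power. To our knowledge, this is new.

The algorithm uses several known ideas: tree-structured gradient estimators [3], importance sampling of gradients [13], and selection among independent runs [1]. Its analysis uses the principle that about $e^{\mathrm{KL}}$ draws suffice to imitate another law [5].

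## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or spectral. The symbols $C,c$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide only such constants. A point is $\epsilon$-stationary if $\|\nabla F(x)\|^2\le\epsilon$. The network is an undirected graph with $N$ nodes and maximum degree $\nu-1$. Put

$$K=L\Delta/\epsilon,\qquad S=\sigma^2/\epsilon,\qquad m=b\tau .$$

With $1/0=\infty$, and with $q$ replaced by $2$ when $q>2$, define

$$a=\min\Big\{m,\,1+\frac mS\Big\},\qquad \Lambda=\min\Big\{\ln\Big(e+\frac Sm\Big),\,\frac q{q-1}\Big\},\qquad k=\min\Big\{m,\,a+\frac{\ln\nu}\Lambda\Big\},$$

$$w=\min\Big\{\tau,\ \sqrt{ak}\,\Big(\frac mk\Big)^{1-1/q}\Big\}.\tag{2}$$

Note that $1\le a\le k\le m$ and $\Lambda\ge1$. Roughly, $a$ counts the accurate gradients that a node can obtain from scratch in one round. Our results say that one round is worth $w$ steps of gradient descent.

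### 3.2 Assumptions

**Assumption 1 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness in $q$-th moment).** For all $x,y$,
$$\big(\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^q\big)^{1/q}\le L\|x-y\|.$$
For $q=\infty$ the bound holds almost surely.

**Assumption 3 (Noise).** For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 4 (Protocol).** In each round, every node does the following in order.

1. *Reset.* It chooses a point and receives $F$ and $\nabla F$ there.
2. *Local steps.* It takes $\tau$ steps. In each, it chooses two points and receives the values and gradients of $b$ fresh independent samples at both.
3. *Exchange.* It sends arbitrary messages to its neighbors.

Choices may depend on everything the node has seen, on the problem parameters, and on shared randomness. A node fixed in advance produces the output.

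By Jensen's inequality, $F$ is $L$-smooth. DSE-MVR does not use the value returned by a reset, although a pass over the data provides it. Let $R^\star$ be the least $R\ge1$ for which some $R$-round algorithm outputs an $\epsilon$-stationary point with probability at least $2/3$, on every instance and in every dimension.

## 4 Algorithm and Complexity Results

### 4.1 Algorithm description

Take $q\le2$, since larger $q$ only strengthens Assumption 2. For a small absolute constant $c_0\le1/16$, set

$$\eta=\frac{\sqrt\epsilon}{128L},\quad \theta=\Big(\frac mk\Big)^{1/q},\quad B=1+\lfloor2^{12}S\rfloor,\quad A=1+\Big\lfloor\frac m{4B}\Big\rfloor,\quad m_0=\frac{c_0m}a .$$

Let $j=2^J$ be the largest power of two not exceeding $\max\{1,\sqrt{m_0\theta^{q-2}}\}$, and let $n=\min\{Aj,\lceil\tau/2\rceil\}$.

**Algorithm 1 (One local run).** The input is $x_0$ and $v_0=\nabla F(x_0)$. For $t=0,\dots,n-1$:

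1. If $t>0$ and $j\mid t$, let $v_t$ be the mean of $B$ fresh sample gradients at $x_t$.
2. If $j\nmid t$, let $h=2^{-i}j$ be the largest power of two dividing $t$. Draw $m_i=\lceil3^{-i}m_0\rceil$ pairs $(\xi,\mu)$, where $\mu\in\{0,1\}$ is an independent fair bit. For each pair compute
$$\delta=\nabla f(x_t;\xi)-\nabla f(x_{t-h};\xi),\quad z=\frac{\|\delta\|}{\theta L\eta h},\quad \psi=\max\{1,z\}^{2-q},\quad Z=\frac{2\mu\delta}\psi .$$
Let $v_t$ be $v_{t-h}$ plus the mean of these $Z$.
3. Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, or $x_{t+1}=x_t$ if $v_t=0$.

The run returns a *candidate*. With probability $1/2$ this is $x_n$, and otherwise it is a uniformly chosen one of $x_0,\dots,x_{n-1}$.

The factor $1/\psi$ would be the correct importance weight if large differences were oversampled by the factor $\psi$. They are not, so $Z$ is biased. The selection step looks for a node where this oversampling happened by chance.

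**Algorithm 2 (Selection).** Fix a node of maximum degree as the hub, and start from $x=0$. Repeat the following three rounds.

1. The hub and its neighbors reset at $x$ and run Algorithm 1 independently.
2. Each resets at its candidate and reports the result to the hub. If some candidate is $\epsilon$-stationary, the hub outputs it.
3. Otherwise, the hub replaces $x$ by the point of least value among $x$ and the candidates, and sends it to its neighbors.

### 4.2 Complexity Results with Resets

**Theorem 1 (Lower bound).** Under Assumptions 1–4, for every graph and every $q\in[1,\infty]$, we have $R^\star\gtrsim1+K/w$.

**Theorem 2 (Upper bound).** Under Assumptions 1–4, Algorithm 2 outputs an $\epsilon$-stationary point within $C(1+K/w)$ rounds with probability at least $2/3$. Hence
$$R^\star\asymp1+K/w .$$

The proofs are in Appendices B and C. Substituting into (2) gives two corollaries.

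**Corollary 1 (Noise-independent rates).** On every graph,
$$\sup_\sigma R^\star\asymp1+K\quad(q=1),\qquad \sup_\sigma R^\star\asymp1+\frac K{\min\{\tau,\sqrt{b\tau}\}}\quad(q\ge2).$$

**Corollary 2 (Value of the network).** For $q\ge2$, one node that never communicates is optimal up to a constant. For $1\le q<2$, the network reduces $R^\star$ by a factor of at most $C(1+\ln\nu)^{1/q-1/2}$. This order is attained when $b=1$, $S=\tau$ and $K\ge\tau\ge\max\{2,\ln\nu\}$.

**Remark 1.** The graph enters only through its maximum degree, so a ring is worth no more than a constant number of nodes. This is consistent with the factors $1/N$ in [11, Corollary 1]. Those are stated for horizons so long that the error bound exceeds that of gradient descent on the resets. Theorem 1 remains valid if heterogeneous objectives are admitted, since that enlarges the class of instances. Theorem 2 is proved only for a common objective.

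**Remark 2.** Both ends of the range $1\le q\le2$ are relevant to [11]. Its Assumption 2 states $q=1$, whereas its gradient-error lemma uses $q=2$. Appendix E shows that its Theorem 1 can fail for $q=1$.

### 4.3 Complexity Results without Resets

**Theorem 3.** Let Assumptions 1–4 hold with $q=1$ on the complete graph, but remove the resets from the protocol. If $K$ exceeds an absolute constant, the optimal number of rounds is of order
$$1+\frac Kw+\frac{KS}{Nm}.$$
The upper bound uses no function values.

**Remark 3.** In the regime of Table 1 this is $K/\sqrt{\ln N}$. Applied with $N=1$, the theorem shows that single-node methods need order $K$ rounds. Applied with one local step of batch size $m$, it shows the same for minibatch methods. The speedup therefore does not depend on the exact oracle.

## 5 Outline of the Analysis

We begin with the hard instance, before scaling. Fix integers $H,D\ge1$ and $p,\rho\in(0,1]$. Draw $u_1,\dots,u_H$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. For $x=(x_1,\dots,x_H)$ with blocks in $\mathbb R^D$, put
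$$s_\ell=\sqrt{1+\|x_\ell\|^2},\qquad y_\ell=x_\ell/s_\ell,\qquad \phi_\ell=\langle u_\ell,y_\ell\rangle,\qquad\phi_0=1 .$$
Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,1/16]$, $\Psi=1$ on $[1/8,\infty)$, and $\Psi'\le32$.

A sample is $\xi=(\beta,\omega_1,\dots,\omega_H)$. Here $\beta\sim\mathrm{Bernoulli}(p)$, and the sample is *informative* if $\beta=1$. The vector $\omega_\ell$ is $u_\ell$ with each sign flipped independently with probability $(1-\rho)/2$. Thus $\zeta_\ell=\beta\omega_\ell/(p\rho)$ has mean $u_\ell$. Define

$$F(x)=\sum_{\ell=1}^H\big[s_\ell-\Psi(\phi_{\ell-1})\phi_\ell\big],\qquad f(x;\xi)=F(x)-\sum_{\ell=1}^H\Gamma_\ell\,\langle\zeta_\ell-u_\ell,y_\ell\rangle,\tag{3}$$

where $\Gamma_\ell=\Psi(\phi_{\ell-1})\big(1-\sum_{l\ge\ell}\Psi(2\phi_l)^2\big)_+^3$.

**Lemma 5.1.** For every choice of the $u_\ell$:

1. $F(0)-\inf F\le H$, and $f(\cdot;\xi)$ is $C(1+\beta/(p\rho))$-smooth.
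2. The sample gradient is unbiased, with variance at most $C(1/(p\rho^2)-1)$.
3. If $\phi_H<1/8$, then $\|\nabla F(x)\|\ge1/64$.

Let $X_{i,r}$ count the informative samples of node $i$ in round $r$. A *walk* is a sequence $i_1,\dots,i_{R+1}$ that ends at the output node and whose consecutive nodes are equal or adjacent. There are at most $\nu^R$ walks.

**Lemma 5.2.** Let $D\ge C\ln(2NRmH)$. For every $R$-round algorithm, with probability at least $0.9$, the output satisfies $\phi_\ell<1/32$ for all
$$\ell>\max_{\text{walks}}\ \sum_{r=1}^R\Big(2+\min\{\tau,\,2^{12}\rho^2X_{i_r,r}\}\Big).\tag{4}$$

The next three lemmas concern Algorithm 1.

**Lemma 5.3.** A run fits into $\tau$ local steps, and $n\gtrsim w$.

**Lemma 5.4.** Consider step 2 at scale $h=2^{-i}j$, conditionally on the past. Let $P$ be the law of one pair $(\xi,\mu)$, and let $g=\nabla F(x_t)-\nabla F(x_{t-h})$. There is a law $\tilde P$ with the following properties.

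1. $\mathbb E_{\tilde P}Z=g$ and $\|\mathbb E_PZ-g\|\le L\eta h\,\theta^{1-q}$.
2. Under both laws, $\mathbb E\|Z\|^2\le2(L\eta h)^2\theta^{2-q}$.
3. $\mathrm{KL}(\tilde P\|P)\le C\,i\,\Lambda\ln(1/c_0)\,k/m$.

Call a run *accurate* if $\frac1n\sum_{t<n}\|v_t-\nabla F(x_t)\|\le\sqrt\epsilon/8$.

**Lemma 5.5.** If $c_0$ is a sufficiently small absolute constant, a run is accurate with probability at least $1/(4\nu)$. This remains true for a random input $v_0$ with $\mathbb E\|v_0-\nabla F(x_0)\|^2\le2^{-12}\epsilon$.

## 6 Conclusion

With a common objective and exact resets, one communication round is worth $w$ gradient steps, up to absolute constants. Under the first-moment assumption of [11], the order $L\Delta/\epsilon$ cannot be improved uniformly in the noise. Under mean-squared smoothness it can, but one node suffices to do so. For $q<2$, the network contributes up to a power of the logarithm of its degree. Our algorithm serves to establish these rates, and we have not tried to make its constants practical. We do not give a matching upper bound without resets for $1<q<2$.

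## Appendix

### A Facts

**Fact 1.** Multiplying $\sigma^2$ or $\epsilon$ by an absolute constant changes each of $K,S,a,\Lambda,k,w$ by at most an absolute factor. This is immediate from the definitions.

**Fact 2.** If $\tilde{\mathbb P}(E)\ge1/2$, then $\mathbb P(E)\ge\frac14e^{-2\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)}$. Indeed, data processing gives $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\ge\tilde{\mathbb P}(E)\ln(1/\mathbb P(E))-\ln2$.

**Fact 3.** With $e_t=v_t-\nabla F(x_t)$, a normalized step satisfies
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|e_t\|+L\eta^2/2 .$$
This follows from smoothness and $\langle\nabla F(x_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\|e_t\|$. The case $v_t=0$ is trivial.

**Fact 4.** A binomial variable satisfies $\mathbb P(X\ge s)\le(e\,\mathbb EX/s)^s$ for $s\ge\mathbb EX$.

**Fact 5** ([9]). For $L$-smooth $F$ under Assumptions 1 and 3, $T$ iterations of SGD with batch size $B'$ and a suitable step size give a random iterate with $\mathbb E\|\nabla F\|^2\lesssim L\Delta/T+\sqrt{L\Delta\sigma^2/(B'T)}$. Hence $O(1+K+KS/B')$ iterations give an $\epsilon$-stationary point with probability at least $2/3$.

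### B Proof of the Lower Bound

#### B.1 Preliminary Lemmas

**Proof of Lemma 5.1.** Since $s_\ell\ge1\ge|\phi_\ell|$, we have $F\ge0$. Also $F(0)=H$.

The map $x_\ell\mapsto y_\ell=\nabla s_\ell$ has Jacobian $(I-y_\ell y_\ell^\top)/s_\ell$, and its second derivative has norm at most $C$. The $\phi_\ell$ depend on disjoint blocks. Hence, for any $C^2$ function $G$, the Hessian of $G(\phi(x))$ has norm at most $C(\|\nabla^2G\|+\|\nabla G\|_\infty)$. For $G=\sum_\ell\Psi(\phi_{\ell-1})\phi_\ell$ on $[-1,1]^H$, the partial derivatives are bounded and the Hessian is tridiagonal with bounded entries. So $F$ is $C$-smooth.

Let $U=\sum_{l\ge\ell}\Psi(2\phi_l)^2$. As a function of $\phi$, it has gradient norm at most $C\sqrt U$ and a bounded diagonal Hessian. Only $U\le1$ matters in $\Gamma_\ell$, so the value, gradient and Hessian of $\Gamma_\ell$ are bounded by $C$.

If $\Gamma_\ell\ne0$, then $\phi_l<1/16$ for all $l\ge\ell$, and all later gates vanish. Wherever a gate vanishes, so do its first two derivatives. At each point, therefore, at most one term of $f-F$ contributes. Its index depends only on $x$, and its gradient and Hessian have norm at most $C\|\zeta_\ell-u_\ell\|$. Parts 1 and 2 follow from
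$$\|\zeta_\ell-u_\ell\|\le1+\frac\beta{p\rho},\qquad\mathbb E\zeta_\ell=u_\ell,\qquad\mathbb E\|\zeta_\ell-u_\ell\|^2=\frac1{p\rho^2}-1 .$$

For part 3, put $\phi_{H+1}=0$ and $\pi_\ell=\Psi(\phi_{\ell-1})+\Psi'(\phi_\ell)\phi_{\ell+1}$. The gradient in block $\ell$ is $\nabla_\ell F=y_\ell-\pi_\ell(u_\ell-\phi_\ell y_\ell)/s_\ell$. Hence

$$\langle u_\ell,\nabla_\ell F\rangle=\phi_\ell-\frac{\pi_\ell(1-\phi_\ell^2)}{s_\ell},\qquad\langle y_\ell,\nabla_\ell F\rangle=1-\frac1{s_\ell^2}-\frac{\pi_\ell\phi_\ell}{s_\ell^3}.\tag{5}$$

If some $\phi_\ell\le-1/64$, then $\pi_\ell\ge0$, and the first expression is at most $-1/64$.

Otherwise, take the first $\ell$ with $\phi_\ell<1/8$. Then $|\phi_\ell|<1/8$ and $\pi_\ell\in[1/2,33]$. If $s_\ell\le2$, the first expression in (5) is at most $1/8-63/256<-1/64$. If $s_\ell>2$, the second is at least $3/4-33/64>1/64$. Both $u_\ell$ and $y_\ell$ have norm at most one, which proves the claim. ∎

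**Lemma B.1.** Let $\kappa=2^{-12}\rho^{-2}$. Suppose that $y$, with $\|y\|\le1$, is a function of at most $\kappa$ independently flipped copies $\omega_\ell$ of $u_\ell$ and of independent randomness. Then $\mathbb P(\langle u_\ell,y\rangle\ge1/32)\le e^{-D/8192}$.

*Proof.* Let $\mathbb P_0$ be the law under which the copies are uniform and independent of $u_\ell$. By Hoeffding's inequality, the event has $\mathbb P_0$-probability at most $e^{-D/2048}$. The density $d\mathbb P/d\mathbb P_0$ is a product of at most $\kappa D$ factors $1\pm\rho$, whose signs are independent and fair under $\mathbb P_0$. Its second moment is at most $(1+\rho^2)^{\kappa D}\le e^{D/4096}$. Apply Cauchy–Schwarz. ∎

**Proof of Lemma 5.2.** For an integer $M\ge0$, obtain $F^{[M]}$ and $f^{[M]}$ from (3) by replacing $\Psi(\phi_l)$ and $\Psi(2\phi_l)$ with zero for all $l>M$. They agree with $F$ and $f$ near every point satisfying

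$$\phi_l<1/32\quad\text{for all }l>M.\tag{6}$$

The function $F^{[M]}$ depends only on $u_1,\dots,u_{M+1}$. In $f^{[M]}$, the two terms containing $u_{M+1}$ cancel and leave $-\Psi(\phi_M)\langle\zeta_{M+1},y_{M+1}\rangle$. Thus $f^{[M]}$ depends only on $u_1,\dots,u_M$ and $\zeta_1,\dots,\zeta_{M+1}$.

Condition on the algorithm's randomness and on the bits $\beta$ of all samples. Consider an auxiliary execution in which each node has a level $M$ and a counter, both initially zero.

- A reset is answered with $F^{[M]}$, after which $M$ increases by one.
- A local step is answered with $f^{[M]}$, and its number of informative samples is added to the counter. If the counter exceeds $\kappa$, it is cleared and $M$ increases by one.
- After an exchange, the counter is cleared. The level becomes one plus the largest previous level of the node and its neighbors.

Levels and counters are determined by the conditioned bits. By induction over these three operations, everything that a node of level $M$ has seen is a function of

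- the vectors $u_l$ and all copies $\omega_l$ with $l\le M$, and
- the copies $\omega_{M+1}$ in the at most $\kappa$ samples currently counted.

The first group is independent of all variables with index above $M$. Lemma B.1 therefore applies to every query and to the output, for each $l>M$. Each such point violates (6) with probability at most $He^{-D/8192}$. There are at most $4NRm$ points, so with probability at least $0.9$ none does. On that event, the auxiliary and true executions coincide.

Trace the output node's level backwards, following a maximizing node at each exchange. This gives a walk. In round $r$, the level along the walk gains two from the reset and the exchange. It gains at most $\min\{\tau,X_{i_r,r}/\kappa\}$ from local steps. This proves (4). ∎

#### B.2 The Proof of Theorem 1

The $L^q$ norm of the smoothness constant in Lemma 5.1 is at most $Cp^{1/q-1}/\rho$. Set
$$G_0=128\sqrt\epsilon,\qquad L_0=cL\rho p^{1-1/q},\qquad H=\lfloor\Delta L_0/G_0^2\rfloor,$$
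and replace $f(x;\xi)$ by $(G_0^2/L_0)f(L_0x/G_0;\xi)$. For small $c$, Assumptions 1 and 2 hold, and the variance is at most $C\epsilon(1/(p\rho^2)-1)$. No point with $\phi_H<1/8$ is $\epsilon$-stationary.

Suppose that the right side of (4) is at most a number $\bar M\ge1$ with probability at least $0.8$. If $H>\bar M$, the algorithm fails with probability at least $0.7$ on average over the $u_\ell$, and hence on some fixed instance. A successful algorithm must therefore have $H\le\bar M$, which gives

$$K\rho p^{1-1/q}\lesssim\bar M.\tag{7}$$

First take $p=\rho=1$. The instance is noiseless, and $\bar M=3R\tau$ is valid. Thus $R\gtrsim K/\tau$. If $a=m$, then $w=\tau$ and we are done. Assume from now on that $a=1+m/S$.

*Case $q\ge2$.* Take $p=1$ and $\rho^2=a/m\ge1/S$. The variance is at most $C\sigma^2$. Since $X_{i,r}=m$, we may take $\bar M=CaR$. Then (7) gives $R\gtrsim K/\sqrt{am}$, as required.

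*Case $q<2$.* Take
$$p=\frac km e^{-\Lambda},\qquad\rho^2=\frac ak .$$
Since $e^\Lambda\le e+S/m$, we have $p\rho^2\ge a/(em+S)\ge1/(eS)$. The variance is again at most $C\sigma^2$. Since $\Lambda(1-1/q)\le1$, we also have $p^{1-1/q}\ge e^{-1}(k/m)^{1-1/q}$.

We claim that, with probability at least $1-e^{-8}$, every walk has $\sum_rX_{i_r,r}\le8kR$. This is certain if $k=m$. Otherwise $\ln\nu\le k\Lambda$. Along a fixed walk, the sum is binomial with mean $Rke^{-\Lambda}$. Fact 4 and a union bound show that the failure probability is at most
$$\nu^R\big(e^{1-\Lambda}/8\big)^{8kR}\le e^{k\Lambda R-8(\Lambda+1)kR}\le e^{-8}.$$
Thus $\bar M=R(2+2^{15}a)$ is valid, and (7) yields
$$R\gtrsim\frac Ka\sqrt{\frac ak}\Big(\frac km\Big)^{1-1/q}=\frac K{\sqrt{ak}\,(m/k)^{1-1/q}} .$$

We have proved $R\gtrsim K/w$ using instances of variance at most $C\sigma^2$. Apply this with $\sigma^2/C$ in place of $\sigma^2$, and use Fact 1 and $R^\star\ge1$. ∎

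### C Proof of the Upper Bound

#### C.1 Preliminary Lemmas

Step 2 of Algorithm 1 occurs only if $j\ge2$. In that case

$$\tfrac14m_0\theta^{q-2}\le j^2\le m_0\theta^{q-2}\le m_0.\tag{8}$$

Since $\max\{1,S\}\le B\le2^{12}(1+S)$, we have $ca\le A\le a$. Scale $i$ occurs at most $A2^{i-1}$ times in a run. When $j\ge2$,

$$\sum_{i=1}^Ji\,A2^{i-1}m_i\le A(3m_0+Jj)\le4Am_0\le4c_0m.\tag{9}$$

**Proof of Lemma 5.3.** Step 1 uses at most $(A-1)B\le m/4$ samples in total. By (9), step 2 also uses at most $m/4$. Each $t\ge1$ needs one batch, evaluated at no more than two points. Splitting these batches into groups of $b$ takes at most $(n-1)+m/(2b)\le\tau$ local steps. Finally,
$$Aj\gtrsim\sqrt{am\,\theta^{q-2}}=\sqrt{ak}\,(m/k)^{1-1/q},$$
so $n\gtrsim w$. ∎

**Proof of Lemma 5.4.** Unmarked expectations are over the original law of $\xi$. Since $\|x_t-x_{t-h}\|\le\eta h$, Assumption 2 gives $\mathbb Ez^q\le\theta^{-q}=k/m\le1$. Also $1\le\psi\le1+z^q$, so $1\le\mathbb E\psi\le2$. We can therefore define a probability law by

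$$\frac{d\tilde P}{dP}=\begin{cases}\psi,&\mu=1,\\ 2-\mathbb E\psi,&\mu=0.\end{cases}$$

The outcome $\mu=0$ absorbs the normalization, so the algorithm does not need to know $\mathbb E\psi$.

We have $\mathbb E_{\tilde P}Z=\mathbb E\delta=g$, and
$$\|\mathbb E_PZ-g\|\le\theta L\eta h\;\mathbb E[z\mathbf 1_{z>1}]\le L\eta h\,\theta^{1-q}.$$
Under either law, the second moment of $Z$ is at most $2\mathbb E[\|\delta\|^2/\psi]$. Since $z^2/\psi\le z^q$, part 2 follows.

The outcome $\mu=0$ contributes a nonpositive amount to the divergence. Hence
$$\mathrm{KL}(\tilde P\|P)\le\mathbb E[z^{2-q}\ln z\,\mathbf 1_{z>1}].$$
We bound this in two ways. For $q>1$, the inequality $\ln z\le z^{2(q-1)}/(q-1)$ gives the bound $\theta^{-q}/(q-1)$.

For $z>1$ and any $Y\ge1$, we also have
$$z^{2-q}\ln z\le z\ln z\le z^q\ln Y+z^2/Y .$$
Taking $Y=e+\theta^q\mathbb Ez^2$ gives the bound $\theta^{-q}(1+\ln Y)$. Assumption 3 implies $\mathbb E\|\delta\|^2\le(L\eta h)^2+4\sigma^2$. With (8) and $Sa\le S+m$, this yields
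$$\theta^q\mathbb Ez^2\le1+\frac{C4^iS\theta^{q-2}}{j^2}\le1+\frac{C4^iS}{m_0}\le\frac{C4^i}{c_0}\Big(1+\frac Sm\Big).$$
So $1+\ln Y\le Ci\ln(1/c_0)\ln(e+S/m)$. The smaller of the two bounds proves part 3. ∎

**Proof of Lemma 5.5.** Let $\mathbb P$ be the law of a run. Let $\tilde{\mathbb P}$ be its law when, given the past, the pairs in each step 2 are drawn independently from $\tilde P$. All other draws are unchanged.

Unroll the recursion $t\mapsto t-h$ until it reaches a multiple of $j$. This writes $e_t$ as the error at that multiple plus at most one batch error from each scale. The first term has expected norm at most $\sqrt\epsilon/64$.

The batches involved are determined by $t$ alone. Under either law, their conditionally centered errors are martingale differences. By Lemma 5.4 and (8), the sum of these centered errors has second moment at most
$$\sum_{i=1}^J\frac{2(L\eta)^24^{-i}j^2\theta^{2-q}}{3^{-i}m_0}\le6(L\eta)^2 .$$

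*Case $\ln\nu\le a\Lambda$.* Then $k\le2a$, and we work under $\mathbb P$. If $j=1$, there is no bias. Otherwise, the conditional biases sum in norm to at most $L\eta j\theta^{1-q}$. This is at most $L\eta$, because $j^2\theta^{2-2q}\le m_0\theta^{-q}=c_0k/a\le1$. Hence
$$\mathbb E\|e_t\|\le\sqrt\epsilon/64+(\sqrt6+1)L\eta\le\sqrt\epsilon/16 .$$
By Markov's inequality, the run is accurate with probability at least $1/2$.

*Case $\ln\nu>a\Lambda$.* Then $k\Lambda\le2\ln\nu$. Under $\tilde{\mathbb P}$ there is no bias, so the same estimate shows that the run is accurate with $\tilde{\mathbb P}$-probability at least $1/2$. The chain rule, Lemma 5.4 and (9) give
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le Cc_0\ln(1/c_0)\,k\Lambda .$$
The constant $C$ does not depend on $c_0$. For small $c_0$, the divergence is thus at most $\frac12\ln\nu$. Fact 2 completes the proof. ∎

#### C.2 The Proof of Theorem 2

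Consider an accurate run. If fewer than half of $x_0,\dots,x_{n-1}$ are $\epsilon$-stationary, Fact 3 gives
$$F(x_n)-F(x_0)\le n\eta\sqrt\epsilon\Big(-\frac12+\frac14+\frac1{256}\Big)\le-\frac{n\epsilon}{1024L}.$$
Call a candidate *good* if it is $\epsilon$-stationary or achieves this decrease. An accurate run returns a good candidate with probability at least $1/4$.

By Lemma 5.5 and independence, each iteration of Algorithm 2 has a good candidate with conditional probability at least $1-(1-\frac1{16\nu})^\nu\ge1/17$. The value at the hub never increases. The algorithm therefore stops after at most $1+1024K/n$ iterations that have a good candidate.

The expected number of rounds is at most $51(1+1024K/n)$. Markov's inequality and Lemma 5.3 complete the proof. ∎

### D The Proof of Theorem 3

Here $q=1$, $\nu=N$, $\Lambda=\ln(e+S/m)$ and $w=\min\{\tau,\sqrt{ak}\}$.

**Lower bound.** Theorem 1 gives $1+K/w$. If $S\le m$, then $w\le aN\le2Nm/S$, so the third term is dominated.

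If $S>m$, use (3) with $\rho=1$ and $p=1/S$, scaled as in Appendix B.2. Then $H=\lfloor cK\rfloor$ and the variance is at most $C\sigma^2$. In the proof of Lemma 5.2, give all nodes the common level $M$ equal to the number of informative samples drawn anywhere before the current step.

There are no resets, and an uninformative sample has $\zeta=0$. Everything seen is therefore a function of $u_1,\dots,u_M$. The same union bound shows that the output satisfies (6) with probability at least $0.9$. By Markov's inequality, the final level is at most $8RNm/S$ with probability at least $7/8$. Success thus requires $H\le8RNm/S$. Fact 1 removes the constant in the variance.

**Upper bound.** Let $C_1\ge8$ be a large absolute constant.

Suppose first that $\ln N\le C_1a\Lambda$. Then $w\asymp\min\{\tau,a\}$, and Fact 5 suffices.

- If $S\le m$, SGD on one node takes $O(1+K/\tau+KS/m)$ rounds, and $S/m\le2/a$.
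- If $S>m$, then $w\asymp1$. Minibatch SGD with batch size $Nm$ takes $O(K+KS/(Nm))$ rounds.

Now suppose that $\ln N>C_1a\Lambda$. Then $N>e^{C_1}$ and $S/m\le N^{1/8}$. Use Algorithm 1 with $\nu$ replaced by $\nu'=\lceil N^{1/8}\rceil$. This changes $w$ by at most a constant factor, and $n\le k\le2\ln N$. Repeat the following three-round phase from the current point.

1. Disjoint groups of $\lfloor N/\nu'\rfloor$ nodes form $\nu'$ independent gradient estimates. For large $C_1$, each has variance at most $2^{-12}\epsilon$.
2. With these estimates as inputs, $\nu'$ nodes make independent runs and broadcast all their $x_t$ and $v_t$.
3. Each of the $\nu'n$ points $x_t$ receives a fresh gradient estimate $\hat g_t$ from $\lfloor N/(\nu'n)\rfloor$ nodes. If some run has $\frac1n\sum_t\|v_t-\hat g_t\|\le\sqrt\epsilon/4$, accept one such run and move to its endpoint. Otherwise stay.

Let $\Xi$ be the largest error among the estimates $\hat g_t$ in a phase. Conditionally on the runs,
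$$\mathbb E\,\Xi^2\le\frac{2(\nu'n)^2\sigma^2}{Nm}\le C\epsilon N^{-5/8}\ln^2N .$$
For large $C_1$, this gives $\mathbb E\,\Xi\le\sqrt\epsilon/500$.

A phase accepts whenever some run is accurate and $\Xi\le\sqrt\epsilon/8$. By Lemma 5.5, this has probability at least $1-e^{-1/4}-8/500>1/5$. An accepted run has mean error at most $\sqrt\epsilon/4+\Xi$. Conditionally on acceptance, the expectation of this quantity is at most $0.26\sqrt\epsilon$.

Continue until $I=\lceil512K/n\rceil$ runs have been accepted, and output a uniformly chosen one of their $In$ iterates. Summing Fact 3 gives
$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{In\eta}+0.52\sqrt\epsilon+\frac{L\eta}2\le\sqrt\epsilon .$$
The expected number of phases is at most $5I$. With probability at least $2/3$, therefore, at most $30I$ phases are used and $\|\nabla F(\hat x)\|\le6\sqrt\epsilon$. Replace $\epsilon$ by $\epsilon/36$ and use Fact 1. ∎

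### E DSE-MVR under First-Moment Smoothness

Take $L=b=1$ and $\tau=T=3$, and fix $N$, $\sigma>0$ and the mixing matrix. For a small step size $\gamma$, start at $x_0=\gamma^3$ and let $r=\gamma x_0/\pi$. On every node, use
$$F(x)=\frac{x^2}4,\qquad f'(x;\xi)=\frac x2+\xi\sin\frac{x_0-x}r .$$
Let $\xi$ be uniform on a list of $n'$ numbers, two of them equal to $\pm\sigma\sqrt{n'/2}$ and the rest zero. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\sigma^2$, and $\mathbb E|\xi|\le r/2$ for large $n'$. All assumptions stated in [11] hold, with zero heterogeneity.

The first step of DSE-MVR is exact and gives $x_1=x_0-\pi r/2$. Sample gradients at $x_0$ are exact, so the next direction is $F'(x_1)+\xi$. The network average $\bar x_2$ then has variance $\gamma^2\sigma^2/N$, and
$$\frac13\sum_{t=0}^2\mathbb E|F'(\bar x_t)|^2\ge\frac{\gamma^2\sigma^2}{12N}.$$
With the prescribed momentum parameter $32\gamma^2/N$, the bound in [11, Theorem 1] is $O(\gamma^4)$ as $\gamma\to0$. It therefore fails for small $\gamma$.
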